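# A Short Proof of the Hierarchies in Uniform Inductive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

A uniform learner receives a description of a class of recursive functions and has to identify the members of that class. Zilles determined how the standard identification criteria compare in this model when all described classes are finite, both for prescribed and for freely chosen hypothesis spaces. We give a short, self-contained proof of the whole classification, including its strong separations. One lemma takes care of all descriptions and all self-reference. The five difficult separations then follow from two constructions of a single partial function, with one small variation. The separating classes have the least possible sizes.

## 1 Introduction

In Gold's model of identification in the limit [Go67], a learner reads longer and longer initial segments of a recursive function and must eventually settle on a program for it. Other criteria arise by changing the mode of convergence or restricting the intermediate hypotheses. Every finite class is learnable under all the criteria considered here. This ceases to be a trivial matter when one algorithm has to learn many classes from their descriptions, a problem studied by Jantke [Ja79] and Zilles [Zi00].

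The main result of Zilles's report [Zi01a] is the comparison of the criteria for uniform learning of finite classes. If the hypothesis spaces are prescribed, almost the entire classical hierarchy reappears. If they may be chosen freely for each class, part of it collapses. We prove both statements in full as Summaries 1 and 2. The seven stronger separations on which they rest are collected in Theorem 1.

These results are also treated in [Zi01b] and [Zi04], and extended to unions of description sets in [Zi02] and [Zi05]. The full texts of these four papers were not available to us, so our detailed comparisons refer to [Zi01a].

In that report each separation has its own self-referential numbering. Five of these numberings are built in infinitely many stages, with step counts arranging that unwanted functions become partial. Our proof differs in three ways.

- **Classes are specified by a condition on indices.** Lemma 1 turns any $\Pi_2$ condition, such as "this stage is the last one", into a description. It contains the only use of the recursion theorem.
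- **Diagonalizations are shared.** We construct one partial function and then complete it in different ways. The same function defeats both convergently incorrect and behaviourally correct learning. A second function defeats both consistent learning and learning in the limit, and a variation of it defeats conform learning. One learner serves three of these separations.
- **Mind changes are forced along a single path.** This takes $m+2$ functions instead of a tree with up to $2^{m+1}$, and the successful learner just repeats the last value it has read.

Only the s-m-n theorem and Kleene's recursion theorem are assumed. We do not need the normal form for total learners, Harrington's theorem on $\mathrm{BC}^*$, or the results of [Zi00], all of which enter the original proof. As a by-product, two functions per class suffice against conform learning. The report uses three and suggests that two might suffice for a weaker statement.

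Several ingredients are old. Lemma 1 uses the textbook reduction of $\Pi_2$ sets to totality [Ro87]. The search in Section 4.1 is a locking-sequence argument in the style of Blum and Blum [BB75], and is related to Theorem 12 of [Zi01a]. The moving gap in Section 4.2 and the patching of a program by data are techniques from Case and Smith [CS83]. From [Zi01a] we keep the fixed-point argument, the use of marker values, the ways in which consistency, conformity and class preservation are violated, and the elementary inclusion proofs.

## 2 Preliminaries

### 2.1 Notation

$\mathcal R$ is the set of total recursive functions. A *numbering* is a partial-recursive function $\psi$ of two arguments, and $\psi_i=\lambda x.\psi(i,x)$. The signs $\downarrow$ and $\uparrow$ mean "defined" and "undefined". Proper inclusion is written $\subset$, and incomparability $\#$.

Finite strings of numbers are identified with their codes under a computable bijection, and are also regarded as finite functions. The empty string is $\varepsilon$, and $f[n]=(f(0),\dots,f(n))$. Functions are sometimes written as sequences, as in $\sigma0^\infty$. *Binary* means that all values lie in $\{0,1\}$. Two partial functions *contradict* each other if at some argument both are defined and they differ. We write $p=^*f$ if $p$ and $f$ agree at all but finitely many arguments. All searches are dovetailed, so they succeed whenever a solution exists.

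A set is $\Pi_2$ if it has the form $\{i\mid\forall x\,\exists y\,R(i,x,y)\}$ with $R$ recursive. Every Boolean combination of recursively enumerable conditions can be put into this form effectively.

A *chain* is an effectively generated, finite or infinite sequence $\sigma_0\subset\sigma_1\subset\cdots$ of strings, called *links*. The condition "$\sigma$ is the last link" is $\Pi_2$, since it says that $\sigma$ is generated and no longer string is.

### 2.2 Inductive Inference Criteria

A *learner* is a partial-recursive function on nonempty strings.

**Definition 1** Let $U\subseteq\mathcal R$ and let $\psi$ be a numbering. A learner $S$ *$I$-identifies $U$ with respect to $\psi$* if, for every $f\in U$, all hypotheses $i_n=S(f[n])$ are defined and satisfy the condition listed for $I$.

| $I$ | Condition |
|---|---|
| $\mathrm{EX}$ | $(i_n)$ converges to some $i$ with $\psi_i=f$ |
| $\mathrm{EX}_m$ | after finitely many initial outputs "?", the $i_n$ are numbers, change at most $m$ times, and satisfy EX |
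| $\mathrm{BC}$ | $\psi_{i_n}=f$ for all but finitely many $n$ |
| $\mathrm{BC}^*$ | $\psi_{i_n}=^*f$ for all but finitely many $n$ |
| $\mathrm{CONS}$ | EX, and $f[n]\subseteq\psi_{i_n}$ for all $n$ |
| $\mathrm{CONF}$ | EX, and $\psi_{i_n}$ contradicts $f[n]$ for no $n$ |
| $\mathrm{CEX}$ | EX, and no $\psi_{i_n}$ is a proper subfunction of $f$ |
| $\mathrm{TOTAL}$ | EX, and $\psi_{i_n}\in\mathcal R$ for all $n$ |
| $\mathrm{CP}$ | EX, and $\psi_{i_n}\in U$ for all $n$ |

For criteria other than $\mathrm{EX}_m$, an output "?" counts as undefined.

## 3 Uniform Learning

### 3.1 Definitions

Fix acceptable enumerations $(\tau_i)$ of the unary partial-recursive functions, $(\varphi^b)$ of the numberings, and $(S_e)$ of the learners. A number $b$ *describes* the *recursive core* $\mathcal R_b=\{\varphi^b_i\mid i\in\mathbb N\}\cap\mathcal R$.

**Definition 2** A set $B\subseteq\mathbb N$ belongs to $[I]$ if there is a partial-recursive $L$ such that, for every $b\in B$, the core $\mathcal R_b$ is finite and $L_b=\lambda\alpha.L(b,\alpha)$ $I$-identifies it with respect to some numbering. If that numbering is required to be $\tau$, or to be $\varphi^b$, we obtain $[I]_\tau$ and $[I]_\varphi$, respectively.

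In [Zi01a] these families are called $\mathrm{suit}(J^*,I)$, $\mathrm{suit}_\tau(J^*,I)$ and $\mathrm{suit}_\varphi(J^*,I)$.

### 3.2 Basic Results

**Proposition 1** *For every criterion, $[I]_\varphi\subseteq[I]_\tau\subseteq[I]$. The following inclusions hold as written, and also with either subscript:*

1. $[\mathrm{EX}_m]\subseteq[\mathrm{EX}_{m+1}]\subseteq[\mathrm{EX}]\subseteq[\mathrm{BC}]\subseteq[\mathrm{BC}^*]$,
2. $[\mathrm{CP}]\subseteq[\mathrm{TOTAL}]\subseteq[\mathrm{CEX}]\subseteq[\mathrm{EX}]$,
3. $[\mathrm{CONS}]\subseteq[\mathrm{CONF}]\subseteq[\mathrm{EX}]$.

*Proof.* The s-m-n theorem translates $\varphi^b$-indices into $\tau$-indices uniformly in $b$. The rest follows from Definition 1, with "?" replaced by $0$ when passing to EX. □

A *construction* computes from each $e$ a program for a numbering $\theta$ and a $\Pi_2$ definition of a set $Q$ of *selected* indices. The resulting class is
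$$U_e=\{\theta_i\mid i\in Q\}\cap\mathcal R .$$
We say that the construction

- *admits* $I$ if one learner, independent of $e$, $I$-identifies each $U_e$ with respect to its $\theta$ and outputs no unselected index on members of $U_e$;
- *defeats* $I$ if no $S_e$ $I$-identifies its own class $U_e$ with respect to any numbering;
- *$\tau$-defeats* $I$ if no $S_e$ $I$-identifies $U_e$ with respect to $\tau$.

**Lemma 1** *For every construction there is a set $B$, describing exactly the classes $U_e$, with the following properties. If all $U_e$ are finite, then $B\in[I]_\varphi$ for every admitted $I$. Moreover, $B\notin[I]$ for every defeated $I$, and $B\notin[I]_\tau$ for every $\tau$-defeated $I$.*

*Proof.* Write $Q=\{i\mid\forall x\,\exists y\,R(e,i,x,y)\}$. By the s-m-n theorem there is $d\in\mathcal R$ with
$$\varphi^{d(e)}_i(x)=\begin{cases}\theta_i(x)&\text{if }\exists y\,R(e,i,x,y),\\ \uparrow&\text{otherwise.}\end{cases}$$
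This function equals $\theta_i$ if $i\in Q$, and is not total if $i\notin Q$. Hence $\mathcal R_{d(e)}=U_e$. Let $B$ be the range of $d$.

Selected indices keep their meaning, so a learner witnessing that $I$ is admitted also witnesses $B\in[I]_\varphi$. Given any uniform learner $L$, the recursion theorem provides $e$ with $S_e=L_{d(e)}$. If $S_e$ fails on $U_e$, then $L$ fails on the description $d(e)\in B$. □

Three of our constructions share their numbering and their successful learner.

**Lemma 2** *Suppose that a binary partial-recursive function $p$ and a $\Pi_2$ set $A$ of binary strings are given effectively in $e$. Then there is a construction with class*
$$U(p,A)=(\{p\}\cap\mathcal R)\cup\{\alpha2^\infty\mid\alpha\in A\}$$
*that admits $\mathrm{EX}_1$. It also admits*

1. *CONS, if for all $e$ every $\alpha\in A$ satisfies $\alpha\subseteq p$;*
2. *CONF, if for all $e$ no $\alpha\in A$ contradicts $p$;*
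3. *CEX, if for all $e$ the domain of $p$ is infinite.*

*Proof.* Put $\theta_\varepsilon=p$ and $\theta_\beta=\beta2^\infty$ for $\beta\ne\varepsilon$. Select $\varepsilon$ and all $\alpha2$ with $\alpha\in A$. The learner outputs $\varepsilon$ until it reads a $2$. From then on it outputs the initial segment ending with the first $2$.

This learner succeeds with at most one mind change. Its only wrong guess is $p$, made on the initial segments of $\alpha$ when the target is $\alpha2^\infty$. This gives 1 and 2. For 3, a binary function with infinite domain contradicts $\alpha2^\infty$. □

## 4 Separation of Inference Criteria: Special Hypothesis Spaces

We begin with the remaining inclusions for prescribed hypothesis spaces. The argument for CEX is due to Nessel, as reported in [Zi01a].

**Lemma 3** *Let $h\in\{\varphi,\tau\}$.*

1. $[\mathrm{TOTAL}]_h\subseteq[\mathrm{CONS}]_h$.
2. $[\mathrm{EX}_0]_h\subseteq[\mathrm{CONS}]_h\cap[\mathrm{CEX}]_h$.
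3. $[\mathrm{CP}]_\varphi=[\mathrm{TOTAL}]_\varphi$ *and* $[\mathrm{EX}_0]_\tau\subseteq[\mathrm{TOTAL}]_\tau$.

*Proof.* Let $L$ be the given uniform learner, $\psi$ the prescribed numbering, and $\alpha$ an initial segment of $f\in\mathcal R_b$.

*ad 1.* The hypothesis $L_b(\alpha)$ names a total function, so its consistency can be tested. Keep it if it is consistent. Otherwise search for $i$ with $\alpha\subseteq\psi_i$ and output $i$. The search succeeds because $f$ has a $\psi$-index, and the limit is unchanged.

*ad 2.* Keep all numerical outputs, which are correct. If $L_b(\alpha)=\,?$, search for $\beta\supseteq\alpha$ such that $i=L_b(\beta)$ is a number and $\beta\subseteq\psi_i$, and output $i$. Every long enough segment of $f$ qualifies, and $i$ is consistent with $\alpha$. If $\psi_i\subseteq f$, then $\beta\subset f$. In that case $i$ is the only number that $L_b$ outputs on $f$, so $\psi_i=f$.

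*ad 3.* Every total $\varphi^b_i$ lies in $\mathcal R_b$. For the second claim, replace "?" by a $\tau$-index of $0^\infty$. □

All separations, including those of Section 5, will follow from the next theorem.

**Theorem 1** *For each row below, and each $m\in\mathbb N$, there is a description set $B$ with the stated properties.*

| | $B$ belongs to | $B$ is not in | Core size at most | Compare [Zi01a] |
|---|---|---|---|---|
| (a) | $[\mathrm{EX}_1]_\varphi\cap[\mathrm{CONS}]_\varphi$ | $[\mathrm{CEX}]_\tau$ | $1$ | Theorem 12 |
| (b) | $[\mathrm{BC}^*]_\varphi$ | $[\mathrm{BC}]_\tau$ | $1$ | Theorem 7 |
| (c) | $[\mathrm{CONF}]_\varphi$ | $[\mathrm{CONS}]$ | $2$ | Theorem 11 |
| (d) | $[\mathrm{BC}]_\varphi$ | $[\mathrm{EX}]$ | $2$ | Theorem 8 |
| (e) | $[\mathrm{EX}_1]_\varphi\cap[\mathrm{CEX}]_\varphi$ | $[\mathrm{CONF}]$ | $2$ | Theorem 10 |
| (f) | $[\mathrm{EX}_{m+1}]_\varphi\cap[\mathrm{CP}]_\varphi$ | $[\mathrm{EX}_m]$ | $m+2$ | Theorem 9, Corollary 2 |
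| (g) | $[\mathrm{EX}_0]_\varphi$ | $[\mathrm{CP}]_\tau$ | $1$ | Theorem 13 |

By Lemma 1 it suffices to give a suitable construction for each row. We write $S=S_e$ and $U=U_e$. The learner $S$ may be partial, and everything defined from it is effective in $e$.

### 4.1 Refuting Hypotheses: Rows (a) and (b)

Start a chain with the one-element string $0$. At a link $\sigma$, search for binary strings $\alpha,\beta$ such that
$$\sigma\subseteq\alpha\subset\beta,\qquad S(\alpha)\!\downarrow,\qquad \tau_{S(\alpha)}\text{ contradicts }\beta .$$
The first $\beta$ found is the next link. Let $p$ be the union of the links.

If the chain is infinite, then $p$ is total and $S$ outputs a wrong $\tau$-index on infinitely many of its initial segments. So $S$ does not even BC-identify $p$ with respect to $\tau$.

If there is a last link $\sigma$, then $p=\sigma$, and
$$S(\alpha)\!\uparrow\quad\text{or}\quad\tau_{S(\alpha)}\subseteq\alpha\qquad\text{for every binary string }\alpha\supseteq\sigma. \tag{1}$$
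Indeed, a partial function not contained in $\alpha$ contradicts some binary proper extension of $\alpha$.

*Proof of (a).* Apply Lemma 2 with $A=\{\sigma\mid\sigma\text{ is the last link}\}$. The construction admits $\mathrm{EX}_1$ and CONS. If the chain is infinite, then $U=\{p\}$ and $S$ fails. Otherwise $U=\{\sigma2^\infty\}$. By (1), $S(\sigma)$ is undefined or names a proper subfunction of this target. Thus CEX is $\tau$-defeated. □

*Proof of (b).* Let $f=p$ if the chain is infinite, and $f=\sigma0^\infty$ if $\sigma$ is its last link. In the second case, (1) shows that $S$ is never correct on $f$ from $\sigma$ on. So in neither case does $S$ BC-identify $f$ with respect to $\tau$.

Define $g_n(0)\!\uparrow$ and, for $x>0$,
$$g_n(x)=\begin{cases}p(x)&\text{if the computation of }p(n)\text{ halts within }x\text{ steps},\\0&\text{otherwise.}\end{cases}$$
If $p$ is total, then $g_n=^*p$ for all $n$. If $p=\sigma$, then $g_n=^*0^\infty$ for all $n\ge|\sigma|$. In both cases $g_n=^*f$ for all but finitely many $n$.

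Put $\theta_0=p$, $\theta_{2n+2}=g_n$ and $\theta_{2\alpha+1}=\alpha0^\infty$, where the arithmetic is on codes. Select all even indices, and select $2\alpha+1$ if $\alpha$ is the last link. No $g_n$ is total, so $U=\{f\}$. The learner that outputs $2n+2$ on segments of length $n+1$ shows that $\mathrm{BC}^*$ is admitted. □

### 4.2 Forcing Mind Changes: Rows (c), (d) and (e)

We enumerate a new binary function $p$ together with a chain, again starting with the link $0$. When the stage for a link $\sigma$ begins, the part of $p$ defined so far is exactly $\sigma$.

> *Stage for $\sigma$.* Leave a gap at the argument $|\sigma|$. Search for $a\in\{0,1\}$ and $j\ge0$ such that $S(\sigma)$ and $S(\sigma a0^j)$ are defined and different. With each step of the search, write one more zero behind the gap.
>
> If the search succeeds, fill the gap with $a$ and add zeros until at least $j$ of them follow it. The string now written is the next link.

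If the chain is infinite, then $p$ is total and $S$ does not converge on it. In each of the three proofs below we will then have $U=\{p\}$, so $S$ fails with respect to every numbering. The failure of $S$ therefore needs checking only when there is a last link $\sigma$.

In that case $p=\sigma\!\uparrow\!0^\infty$ has exactly one gap, and for all $a\in\{0,1\}$ and $j\ge0$,
$$S(\sigma a0^j)=S(\sigma)\quad\text{whenever both sides are defined.} \tag{2}$$

*Proof of (c).* Apply Lemma 2 with $A=\{\sigma0,\sigma1\mid\sigma\text{ is the last link}\}$. Neither string contradicts $p$, so CONF is admitted.

If $\sigma$ is the last link, then $U=\{\sigma02^\infty,\sigma12^\infty\}$. If $S$ is defined on all initial segments of these functions, (2) gives $S(\sigma0)=S(\sigma1)$. One hypothesis cannot be consistent with both strings. Thus CONS is defeated. □

*Proof of (d).* Let $\theta_\alpha(x)=\alpha(x)$ for $x<|\alpha|$, and $\theta_\alpha(x)=p(x)$ otherwise. Select the binary strings that do not contradict $p$. This set has a recursively enumerable complement.

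Every member of $U$ is a total binary extension of $p$. Conversely, if $f$ is such an extension, then every $f[n]$ is selected, and $\theta_{f[n]}=f$ as soon as $f[n]$ covers the gap, if there is one. So $U$ consists of exactly these extensions, and the learner $\alpha\mapsto\alpha$ shows that BC is admitted.

If $\sigma$ is the last link, then $U=\{\sigma00^\infty,\sigma10^\infty\}$. By (2), $S$ cannot converge to different indices on these two functions. Thus EX is defeated. □

*Proof of (e).* We vary the stage so that the gap is filled earlier. While writing zeros behind the gap, first compute $S(\sigma)$ and $S(\sigma1)$. If both halt, fill the gap with $a=1$ if they differ and with $a=0$ if they agree. Then, still writing zeros, search for $j$ with this fixed $a$, and end the stage as before. An infinite chain again yields a total $p$ on which $S$ does not converge.

Apply Lemma 2 with $A=\{\sigma1\mid\sigma\text{ is the last link}\}$. The class has at most two members. The domain of $p$ is always infinite, so $\mathrm{EX}_1$ and CEX are admitted.

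Suppose that $\sigma$ is the last link and $S$ CONF-identifies $U$ with respect to $\psi$. Since $\sigma12^\infty\in U$, both $S(\sigma)$ and $S(\sigma1)$ are defined, and the gap is filled. If $a$ were $1$, then $j=0$ would qualify and the stage would end. Hence $a=0$, so $S(\sigma1)=S(\sigma)$ and $p=\sigma0^\infty\in U$.

No $j$ is found, so $S$ converges on $p$ to $S(\sigma)$. Therefore $\psi_{S(\sigma1)}=\sigma0^\infty$, which contradicts the data $\sigma1$. Thus CONF is defeated. □

### 4.3 Two Finite Constructions: Rows (f) and (g)

*Proof of (f).* Put $\theta_0=0^\infty$ and $\sigma_0=\varepsilon$. For $k=1,\dots,m+2$ in turn, search for a string $\sigma_k\supset\sigma_{k-1}$ such that

- $\sigma_k$ is an initial segment of one of $\theta_0,\dots,\theta_{k-1}$, and
- $S(\sigma_k)$ is a number, different from $S(\sigma_{k-1})$ if $k>1$.

If $\sigma_k$ is found and $k\le m+1$, put $\theta_k=\sigma_kk^\infty$. All other $\theta_k$ are nowhere defined. Select every index. Then $U$ has at most $m+2$ members.

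By induction, each total $\theta_k$ is nondecreasing with final value $k$. On this function the learner $f[n]\mapsto f(n)$ converges to $k$ with at most $k\le m+1$ mind changes. It outputs only indices $i\le k$, all of which name members of $U$. So $\mathrm{EX}_{m+1}$ and CP are admitted.

Suppose that $S$ $\mathrm{EX}_m$-identifies $U$ with respect to some numbering. It outputs a number on $\theta_0$, so $\sigma_1$ exists. If $\sigma_k$ exists and $1\le k\le m+1$, then it is an initial segment of two different members of $U$, namely $\theta_k$ and some $\theta_i$ with $i<k$. The hypothesis $S(\sigma_k)$ is wrong for one of them and must later be changed, so $\sigma_{k+1}$ exists.

Hence $\sigma_1\subset\dots\subset\sigma_{m+2}$ all exist, and they exhibit $m+1$ mind changes on one member of $U$. Thus $\mathrm{EX}_m$ is defeated. □

*Proof of (g).* Let $\theta_i=0i^\infty$, and write $S(0)$ for the output on the one-element string $0$. Select only the index $1$ if $S(0)\!\downarrow$ and $\tau_{S(0)}(1)=0$. Otherwise select only the index $0$. The learner that outputs "?" first and $f(1)$ from then on shows that $\mathrm{EX}_0$ is admitted.

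If $i$ is the selected index, class preservation requires $\tau_{S(0)}=\theta_i$ and hence $\tau_{S(0)}(1)=i$. The choice of $i$ excludes this. Thus CP is $\tau$-defeated. □

This completes the proof of Theorem 1.

### 4.4 Summary

**Summary 1** (Zilles) *Let $h\in\{\varphi,\tau\}$ and $m\in\mathbb N$.*

1. $[\mathrm{EX}_m]_h\subset[\mathrm{EX}_{m+1}]_h\subset[\mathrm{EX}]_h\subset[\mathrm{BC}]_h\subset[\mathrm{BC}^*]_h$.
2. $[\mathrm{CEX}]_h\;\#\;[\mathrm{CONS}]_h$ *and* $[\mathrm{CEX}]_h\;\#\;[\mathrm{CONF}]_h$.
3. $[\mathrm{TOTAL}]_h\subset[\mathrm{CONS}]_h\subset[\mathrm{CONF}]_h\subset[\mathrm{EX}]_h$.
4. $[\mathrm{TOTAL}]_h\subset[\mathrm{CEX}]_h\subset[\mathrm{EX}]_h$.
5. $[\mathrm{EX}_m]_h\;\#\;[I]_h$ *for $m\ge1$ and* $I\in\{\mathrm{CP},\mathrm{TOTAL},\mathrm{CONS},\mathrm{CONF},\mathrm{CEX}\}$.
6. $[\mathrm{EX}_0]_h\subset[\mathrm{CONS}]_h$, $[\mathrm{EX}_0]_h\subset[\mathrm{CEX}]_h$ *and* $[\mathrm{EX}_0]_h\;\#\;[\mathrm{CP}]_h$.
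7. $[\mathrm{CP}]_\varphi=[\mathrm{TOTAL}]_\varphi$ *and* $[\mathrm{EX}_0]_\varphi\;\#\;[\mathrm{TOTAL}]_\varphi$.
8. $[\mathrm{CP}]_\tau\subset[\mathrm{TOTAL}]_\tau$ *and* $[\mathrm{EX}_0]_\tau\subset[\mathrm{TOTAL}]_\tau$.

*Proof.* The inclusions are given by Proposition 1 and Lemma 3. Since $[I]_\varphi\subseteq[I]_\tau\subseteq[I]$, every row of Theorem 1 separates its criteria for both values of $h$.

Item 1 follows from (f), (d) and (b), and item 2 from (a) and (e). The inclusions in item 3 are proper by (a), (c) and (e), and those in item 4 by (e) and (a).

Each family $[I]_h$ in item 5 contains $[\mathrm{CP}]_h$, so by (f) it is contained in no $[\mathrm{EX}_m]_h$, even for $m=0$. Each is contained in $[\mathrm{CEX}]_h$ or $[\mathrm{CONF}]_h$, so by (a) or (e) it does not contain $[\mathrm{EX}_1]_h$. This proves item 5 and, together with (g), item 6. Items 7 and 8 follow from Lemma 3.3 and the incomparability in item 6. □

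## 5 Separation of Inference Criteria: General Hypothesis Spaces

Rows (c) to (f) already hold against arbitrary hypothesis spaces. It remains to prove the inclusions that a free choice of numbering provides.

### 5.1 Further Inclusions

**Lemma 4**

1. $[\mathrm{BC}]$ *contains every set of descriptions of finite cores.*
2. $[\mathrm{EX}]\subseteq[\mathrm{CP}]$.
3. $[\mathrm{EX}_0]\subseteq[\mathrm{CONS}]$.

*Proof.* The numberings need not depend effectively on $b$. Empty cores impose no condition, so let $\mathcal R_b=\{f_1,\dots,f_r\}$ with $r\ge1$.

*ad 1.* Let $\psi_\alpha$ be the first $f_j$ that extends $\alpha$, or $f_1$ if there is none. This is a numbering, since the list is finite and its members are total. For $f\in\mathcal R_b$ and large $n$, only $f$ extends $f[n]$ among the members of the list. So $L(b,\alpha)=\alpha$ succeeds.

*ad 2.* An EX-learner for $\mathcal R_b$ outputs only finitely many indices on $f_1,\dots,f_r$. Change the numbering so that those among them which name no member of $\mathcal R_b$ now name $f_1$. This finite change preserves computability and the correctness of the limits.

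*ad 3.* Pass from the given numbering $\psi$ to $\eta$, where $\eta_{2i}=\psi_i$ and $\eta_{2\alpha+1}=\alpha0^\infty$. On input $\alpha$, replace a numerical output $i$ by $2i$, and "?" by $2\alpha+1$. □

### 5.2 Summary

**Summary 2** (Zilles) *Let $m\in\mathbb N$.*

1. $[\mathrm{EX}_m]\subset[\mathrm{EX}_{m+1}]\subset[\mathrm{EX}]\subset[\mathrm{BC}]=[\mathrm{BC}^*]=\{B\mid\mathcal R_b\text{ is finite for all }b\in B\}$.
2. $[\mathrm{EX}_0]\subset[\mathrm{CONS}]\subset[\mathrm{CONF}]\subset[\mathrm{CP}]=[\mathrm{TOTAL}]=[\mathrm{CEX}]=[\mathrm{EX}]$.
3. $[\mathrm{EX}_m]\;\#\;[\mathrm{CONS}]$ *and* $[\mathrm{EX}_m]\;\#\;[\mathrm{CONF}]$ *for $m\ge1$.*

*Proof.* Proposition 1 and Lemma 4 give all inclusions and equalities. The inclusions in item 1 are proper by (f) and (d). The set in row (f) belongs to $[\mathrm{CP}]_\varphi\subseteq[\mathrm{CONS}]_\varphi\subseteq[\mathrm{CONS}]$. Hence the inclusions in item 2 are proper by (f), (c) and (e), and item 3 follows from (e) and (f). □

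Finally, none of the size bounds in Theorem 1 can be lowered. This is clear for the bound $1$. In rows (c), (d) and (e), cores with at most one member cannot suffice, because the constant learner $0$ identifies them under every criterion with respect to suitable numberings.

For row (f), let $L$ witness $B\in[\mathrm{CP}]_\varphi$, and suppose that all cores have at most $m+1$ members. The hypotheses of $L_b$ name total functions, so they can be tested against the data. Start with "?", and adopt the current hypothesis of $L_b$ exactly when it is consistent and no consistent hypothesis is already held. A wrong hypothesis is eventually refuted and $L_b$ is eventually correct, so this learner converges correctly. The adopted hypotheses name pairwise different members of $\mathcal R_b$. There are therefore at most $m$ mind changes, and $B\in[\mathrm{EX}_m]_\varphi$.
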